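# A Tight Sandwich Does Not Make Hypergraph Influence Maximization Tractable, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—Crowd influence makes the spread of a seed set non-submodular. A standard remedy is to sandwich the spread between two submodular bounds. We ask whether the mere existence of a tight sandwich makes seed selection tractable. Suppose that the spread in an $n$-node directed hypergraph is within a factor $1\pm\eta$ of the spread in some unknown ordinary network, for all seed sets of size at most $n^{1-\epsilon}$. Here $k\le n^{1-\epsilon}$ is the budget and $1/k\le\eta\le1/2$. Assuming the randomized Exponential Time Hypothesis, we prove that no polynomial-time algorithm achieves approximation ratio $\eta k^{1-\epsilon}$, for any fixed $\epsilon\in(0,1)$. This holds with $k$ polynomial in $n$, with cascades that end in four rounds, and even if the algorithm may use $k^{1/\epsilon}$ seeds. The exponent of $k$ is optimal, because plain greedy achieves ratio $O(\eta k)$. Under the same hypothesis, the proof also gives polynomial-factor hardness for minimum monotone satisfying assignment at depth five.

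**Index Terms**—Influence maximization, crowd influence, directed hypergraph, sandwich approximation, approximate submodularity, hardness of approximation

## 1 Introduction

Influence maximization asks for $k$ seed users who start the largest expected cascade. Zhu et al. [1] added crowd influence to the independent cascade (IC) model: a group may convert another user once all of its members are active. In the resulting Social Influence Maximization Problem in Hypergraph (SIMPH), the spread $\sigma$ is not submodular. They therefore use the sandwich strategy of [3], which bounds $\sigma$ on both sides by submodular functions and optimizes the bounds. They report small gaps on real data and ask for efficient methods for such problems.

This suggests a general program. Perhaps the only obstacle is a real distance from submodularity, and whenever good bounds exist, a sufficiently clever algorithm can exploit them.

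For example, suppose that A always converts B, and that the crowd {A, B} converts a celebrity C. Deleting the hyperedge undervalues A, and copying it to both members overvalues B. Yet a perfect sandwich exists, since the hyperedge acts exactly like an edge from A to C. Existing hardness results do not rule out the program, because they rely on large non-submodular jumps in $\sigma$.

We show that the program fails under the randomized Exponential Time Hypothesis (rETH). If an ordinary network that matches $\sigma$ to within one percent is *given*, about 62 percent of the optimum can be achieved. If it is only known to *exist*, the best worst-case guarantee is that of choosing a single seed, up to a factor $k^\epsilon$.

The difficulty is that near-submodularity forces small parts of an optimal seed set to earn their share of its value. Our network must therefore recognize a hidden set from any $k^\epsilon$ of its $k$ members, among many unrelated seeds. A cascade has no negation, so it cannot simply run a decoding algorithm. We construct a code for which a four-round cascade can do this job.

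### 1.1 Related Works

Kempe et al. [2] proved that the IC spread is monotone and submodular, and Mossel and Roch [4] extended this to all submodular threshold functions. With hyperedges, approximation within $n^{1-\epsilon}$ is NP-hard [5]. Li et al. [6] and Schoenebeck and Tao [7] proved polynomial hardness when the *local* activation functions are almost submodular. Their networks amplify a small local defect into a large global one. We require the *global* spread to be almost submodular.

Horel and Singer [8] studied that global promise for functions given by a value oracle. They showed that greedy has a constant ratio when $\eta=O(1/k)$. They also proved that polynomially many queries give only a polynomial ratio once $\eta\ge n^{-1/2+\beta}$, for fixed $\beta>0$. Such a bound does not constrain algorithms that can read the network. We borrow their idea of masking a hidden bonus by a baseline, and our greedy analysis follows theirs.

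Dobzinski and Vondrák [9] turned oracle bounds into computational ones by hiding an encoded Unique-SAT solution, and we do the same. Their decoders are unrestricted algorithms. Ours must be monotone, and even detecting a Reed–Solomon codeword inside a set can require exponential monotone circuits [10]. Our code uses subfields of distinct prime degrees to align unwanted terms. This device comes from the repair scheme of Tamo, Ye and Barg [11].

Minimum monotone satisfying assignment (MMSA) asks for the fewest true inputs that satisfy a monotone circuit of size $N$. It is NP-hard to approximate within $2^{\log^{1-o(1)}N}$ at depth three [12]. To our knowledge, polynomial-factor hardness at bounded depth has required special conjectures, such as Dense versus Random [13], [14].

### 1.2 Contributions

1) Under rETH, we prove that SIMPH with a hidden sandwich of relative width $\eta\in[1/k,1/2]$ cannot be approximated within $\eta k^{1-\epsilon}$, even with $k^{1/\epsilon}$ seeds. The sandwich holds on all sets of size at most $n^{1-\epsilon}$ (Theorem 3.1).
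2) We show that greedy achieves ratio $O(1+\eta k)$ (Theorem 3.2). Under rETH it is therefore optimal, up to a factor $k^\epsilon$, throughout this range of $\eta$.
3) Under rETH, we deduce that a sandwich of ratio $k^{1-\epsilon}$ cannot be found efficiently, even when one of ratio close to 1 exists (Corollary 3.1).
4) Under rETH, we obtain polynomial-factor hardness for MMSA at depth five (Corollary 5.1).

Section 2 defines the problem, and Section 3 states the matching bounds. Section 4 constructs the code and its tester. Section 5 builds the hard networks, and Section 6 concludes. Table 1 lists the main symbols.

**TABLE 1. Frequently Used Notation**

| Notation | Description |
|---|---|
| $n$, $k$ | number of nodes and seed budget |
| $\sigma$, $\sigma^\circ$ | spread in the hypergraph and in the hidden ordinary network |
| $\eta$ | relative width of the sandwich |
| $\mathbb F$, $q$ | a finite field and its size |
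| $J$ | number of blocks in a truth assignment |
| $\Omega$, $C_x$ | set of tokens, and the codeword of assignment $x$ |

## 2 Problem Formulation

### 2.1 Independent Cascade Model with Crowds

In a directed hypergraph $G=(V,E,P)$, a hyperedge $e=(H_e,v)$ has a nonempty head set $H_e\subseteq V$ and a tail $v$. It is *live* with probability $P_e$, independently of the others. Initially the seeds $S$ are active. In each round, every live hyperedge whose head set is fully active activates its tail.

The spread $\sigma(S)$ is the expected final number of active nodes, and $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$. Every node may be a seed. A network is *ordinary* if all head sets are singletons.

### 2.2 Influence Maximization with a Hidden Sandwich

**Definition 2.1.** *$G$ is $(\eta,s)$-sandwiched if there is an ordinary network on the same nodes, with spread $\sigma^\circ$, such that*

$$(1-\eta)\sigma^\circ(S)\le\sigma(S)\le(1+\eta)\sigma^\circ(S)\qquad\text{for all }|S|\le s.\tag{1}$$

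Both bounds in (1) are monotone and submodular [2]. The algorithm receives $G$ and $k$, but not the ordinary network.

We use the randomized form of the hypothesis of [15].

**rETH.** *There is $\gamma>0$ such that no bounded-error randomized algorithm decides 3-SAT on $t$ variables in time $O(2^{\gamma t})$.*

## 3 Approximability with a Hidden Sandwich

### 3.1 Hardness Results

**Theorem 3.1.** *Assume rETH and fix $\epsilon\in(0,1)$. There is $\delta>0$ for which the following holds. Let $\eta=\eta(k)$ be a rational number computable in time polynomial in $k$, with $1/k\le\eta\le1/2$ for all large $k$. Then no randomized polynomial-time algorithm can, on every $(\eta,n^{1-\epsilon})$-sandwiched instance with $n^\delta\le k\le n^{1-\epsilon}$, return with probability at least $2/3$ a set $S$ satisfying*

$$|S|\le k^{1/\epsilon},\qquad \sigma(S)\ge\frac{\mathrm{OPT}}{\eta k^{1-\epsilon}}.$$

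*This remains true for acyclic hypergraphs with all $P_e=1$, under either one of the following further restrictions:*

*(i) every cascade ends within four rounds;*

*(ii) every head set has at most two nodes.*

The proof is in Sections 4 and 5. Call a set function $h$ a *surrogate* if it comes with a description from which $\max_{|S|\le k}h(S)$ can be approximately attained, within a fixed constant factor, in polynomial time. The spread of an explicit ordinary network is an example.

**Corollary 3.1.** *Assume rETH, and fix $\epsilon\in(0,1)$ and a rational $\eta\in(0,1/2]$. No polynomial-time algorithm finds, for every $(\eta,k)$-sandwiched instance, a surrogate $h$ with $h\le\sigma\le k^{1-\epsilon}h$ on sets of size at most $k$.*

**Proof.** Approximately maximizing $h$ would give spread $\Omega(\mathrm{OPT}/k^{1-\epsilon})$. For large $k$ this exceeds $\mathrm{OPT}/(\eta k^{1-\epsilon/2})$, contradicting Theorem 3.1 with $\epsilon/2$. □

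### 3.2 Greedy Strategy

Greedy starts from $S_0=\emptyset$ and forms $S_{i+1}$ by adding the node that maximizes an estimate of the new spread. Since $1\le\sigma\le n$ on nonempty sets, polynomially many simulations in $n$ and $1/\eta$ give all estimates relative error at most $\eta$, with high probability.

**Theorem 3.2.** *If $G$ is $(\eta,k)$-sandwiched with $0<\eta\le1/2$, and the estimates have relative error at most $\eta$, then*

$$\sigma(S_k)\ge\Big(\frac{1-\eta}{1+\eta}\Big)^3\,\frac{1-1/e}{1+4\eta k}\,\mathrm{OPT}.$$

**Proof.** Let $O$ be optimal and put $\beta=\big(\frac{1-\eta}{1+\eta}\big)^2\ge1-4\eta$. Every estimate lies between $(1-\eta)^2\sigma^\circ$ and $(1+\eta)^2\sigma^\circ$. By monotonicity and submodularity,

$$\sigma^\circ(S_{i+1})\ge\beta\max_v\sigma^\circ(S_i\cup\{v\})\ge r\,\sigma^\circ(S_i)+\frac\beta k\,\sigma^\circ(O),$$

where $r=\beta(1-1/k)$. Hence

$$\sigma^\circ(S_k)\ge\frac{\beta(1-r^k)}{k(1-r)}\,\sigma^\circ(O).$$

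Now use $r^k\le1/e$ and $k(1-r)\le1+4\eta k$, and apply (1) to $S_k$ and $O$. □

## 4 A Code That Cascades Can Test

In this section we encode each truth assignment $x$ as a set $C_x$ of $k$ tokens. We then build a monotone tester for a given formula. It accepts any set containing a small part of the codeword of a satisfying assignment. If the formula is unsatisfiable, it rejects even very large sets.

### 4.1 Parameters and Block Formulas

Fix integers $d\ge4$ and $J\ge1$, and put

$$c=16d^2+3,\qquad D=4d,\qquad g=4J.$$

Choose distinct primes $\pi_1,\dots,\pi_g\ge c$, with product $\Pi$. Let $m$ be a multiple of $\Pi$, and let $\mathbb F$ be the field with $q=2^m$ elements. Put

$$k=q^d,\qquad L=k^d.$$

Throughout, $m$ is sufficiently large in terms of $d$ and $J$. We write $\mathrm{poly}(q)$ for a bound $q^C$ in which **$C$ does not depend on $J$**. This independence is what will contradict rETH.

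For each $s\le g$, choose $\lambda_s\in\mathbb F_{2^{\pi_s}}\setminus\mathbb F_2\subseteq\mathbb F$, and define the field automorphism $\varphi_s(u)=u^{2^{\Pi/\pi_s}}$. Exponents on $\varphi_s$ denote iteration.

**Lemma 4.1.** *We have $\varphi_r(\lambda_s)=\lambda_s$ for $r\ne s$. The elements $\varphi_s^{-b}(\lambda_s)$, for $0\le b<c$, are distinct. In particular $\varphi_s(\lambda_s)\neq\lambda_s$.*

**Proof.** The element $\lambda_s$ has degree $\pi_s$ over $\mathbb F_2$. So $u\mapsto u^{2^a}$ fixes it exactly when $\pi_s$ divides $a$. The prime $\pi_s$ divides $\Pi/\pi_r$ for $r\ne s$. It is coprime to $\Pi/\pi_s$, so the orbit of $\lambda_s$ under $\varphi_s$ has size $\pi_s\ge c$. □

Using a basis of $\mathbb F$ over $\mathbb F_2$, identify assignments of $Jm$ bits with vectors $x=(x_1,\dots,x_J)\in\mathbb F^J$. A *clause* is a set $Y\subseteq[J]\times\mathbb F$. It is satisfied by $x$ if $(j,x_j)\in Y$ for some $j$. A *block formula* is a nonempty list of clauses, all of which must be satisfied.

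Every Boolean clause on the bits is a clause in this sense. An affine equation over $\mathbb F_2$ has the form $\sum_j\ell_j(x_j)=b$ and is a conjunction of $2^{J-1}$ clauses. Namely, for each bit vector $(b_j)$ with $\sum_jb_j\ne b$, take the clause $\{(j,y):\ell_j(y)\ne b_j\}$.

### 4.2 The Encoding

We need the usual random construction of a disperser [16].

**Lemma 4.2.** *Give each of $N$ indices $r$ independent uniform points from a set of size $M$. With probability at least $1-2^M/M!$, every $M$ indices together receive more than $MN^{-1/r}$ distinct points.*

**Proof.** Fix a set of at most $MN^{-1/r}$ points. A given index has all its points in this set with probability at most $1/N$. Some $M$ indices all do so with probability at most $\binom NM N^{-M}\le1/M!$. Sum over at most $2^M$ sets. □

We make two such random choices.

- Each $p\in[q^2]$ receives $g$ points $u_1(p),\dots,u_g(p)\in\mathbb F$.
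- Each $z\in[k]$ receives $D$ pairs $(p_i(z),v_i(z))\in[q^2]\times\mathbb F$, for $1\le i\le D$.

By Lemma 4.2, with probability at least $1/2$ the choices are *good*, meaning that both of the following hold.

(G1) Any $q$ indices $p$ receive more than $q^{1-1/(2J)}$ distinct points.

(G2) Any $q^3$ indices $z$ receive more than $q^{11/4}$ distinct pairs.

The encoding has three layers.

*Table.* For $x\in\mathbb F^J$, define $f_x:\mathbb F\to\mathbb F^{c-1}$ by

$$f_x(u)=\Big(\sum_{j=1}^J x_j\,\varphi_j^{\,b}(u)\Big)_{b=1}^{c-1}.\tag{2}$$

It is additive in $u$ and linear in $x$.

*Packets.* A packet is any triple $(p,v,a)\in[q^2]\times\mathbb F\times\mathbb F^{c-1}$. It is *true for $x$* if

$$a=\sum_{s=1}^g\varphi_s(v)\,f_x(u_s(p)).\tag{3}$$

A true packet thus superposes $g$ table values in the space of one.

*Tokens.* A token is any tuple $\omega=(z,a_1,\dots,a_D)$ with $z\in[k]$ and $a_i\in\mathbb F^{c-1}$. It has *index* $z$ and *carries* the packets $(p_i(z),v_i(z),a_i)$. Let $\Omega$ be the set of all tokens, so $|\Omega|=kq^{(c-1)D}\le\mathrm{poly}(q)$. The codeword $C_x\subseteq\Omega$ consists of the tokens all of whose packets are true for $x$. It has exactly one token of each index.

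Next we define a decoding rule that does not depend on $x$. Consider $s\le g$ and four packets $(p,v_i,a_i)$, $1\le i\le4$, which share the same $p$ and need not be distinct. If

$$v_1\ne v_2,\qquad v_3-v_4=\lambda_s(v_1-v_2),\tag{4}$$

they *yield* the entry

$$\Big(u_s(p),\ \frac{(a_3-a_4)-\lambda_s(a_1-a_2)}{(\varphi_s(\lambda_s)-\lambda_s)\,\varphi_s(v_1-v_2)}\Big)\in\mathbb F\times\mathbb F^{c-1}.\tag{5}$$

For $T\subseteq\Omega$, let $R(T)$ be the set of all differences of two entries, not necessarily distinct, yielded by packets that $T$ carries. We call its members *records*. The set $R(T)$ is monotone in $T$, and each record is witnessed by at most eight tokens.

**Lemma 4.3.** *Let $T\subseteq\Omega$.*

*(a) $|R(T)|\le g^2(D|T|)^8$.*

*(b) If the choices are good and $|T\cap C_x|\ge q^3$, there is $I\subseteq\mathbb F$ with $|I|>q^{1-1/(2J)}$ such that $(u,f_x(u))\in R(T)$ for all $u\in I-I$.*

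**Proof.** There are at most $D|T|$ packets, and hence at most $g(D|T|)^4$ entries. This proves (a).

For (b), call $p$ *rich* if $T$ carries true packets $(p,v,a)$ for more than $\sqrt q$ values of $v$. The other indices $p$ account for at most $q^{5/2}$ true packets, and each rich index accounts for at most $q$. By (G2), at least $q^{7/4}-q^{3/2}\ge q$ indices are rich.

Fix a rich $p$ and any $s\le g$. There are more than $q$ ordered pairs $(v,v')$ of its true values. So two different pairs $(v_1,v_3)$ and $(v_2,v_4)$ have the same value of $v'-\lambda_sv$. They satisfy (4), because $v_1=v_2$ would force $v_3=v_4$. By (3), the numerator in (5) is

$$\sum_{r=1}^g(\varphi_r(\lambda_s)-\lambda_s)\,\varphi_r(v_1-v_2)\,f_x(u_r(p)).$$

By Lemma 4.1, only the term $r=s$ survives. The entry is therefore $(u_s(p),f_x(u_s(p)))$.

Let $I=\{u_s(p):p\text{ rich},\ s\le g\}$. Property (G1) gives its size, and additivity of $f_x$ gives the required records. □

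### 4.3 The Tester

A *probe* is a pair of polynomials

$$U(X)=\sum_{i=0}^{c-1}U_iX^i,\qquad A(X)=\sum_{i=0}^{c-1}A_iX^i,$$

with $U_i\in\mathbb F$, $U_{c-1}\ne0$ and $A_i\in\mathbb F^{c-1}$. There are at most $q^{c^2}$ probes. For $j\le J$, define $\Delta_j(U)\in\mathbb F^{c-1}$ by

$$\Delta_j(U)_b=\varphi_j^{\,b}\Big(U\big(\varphi_j^{-b}(\lambda_j)\big)-U(\lambda_j)\Big),\qquad1\le b\le c-1.\tag{6}$$

Given $T\subseteq\Omega$, the probe *reads* the pair $(j,y)\in[J]\times\mathbb F$ if

$$\big(U(\lambda_j),\ A(\lambda_j)-y\,\Delta_j(U)\big)\in R(T).\tag{7}$$

The probe *passes* a block formula $\Psi$ if every clause of $\Psi$ contains a pair that it reads.

**Definition 4.1.** *The tester for $\Psi$ accepts $T$ if, for every monic $U^*\in\mathbb F[X]$ of degree $c-1$, some probe $(\mu U^*,A)$ with $\mu\in\mathbb F\setminus\{0\}$ passes $\Psi$.*

### 4.4 Properties of the Tester

A probe is far shorter than an assignment when $J$ is large. Nevertheless, a suitable probe reads all $J$ blocks of a codeword, while most probes cannot read two different values for any block.

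**Theorem 4.1.** *Let $\Psi$ be a block formula and $T\subseteq\Omega$.*

*(a) If the choices are good, $x$ satisfies $\Psi$, and $|T\cap C_x|\ge q^3$, then the tester accepts $T$.*

*(b) If $\Psi$ is unsatisfiable and $|T|\le L$, then the tester rejects $T$, whatever the random choices.*

**Proof.** (a) Take $I$ from Lemma 4.3(b) and fix a monic $U^*$. Consider the map

$$\mathbb F\times I^J\to\mathbb F^J,\qquad(\nu,w_1,\dots,w_J)\mapsto\big(w_j-\nu U^*(\lambda_j)\big)_{j\le J}.$$

Its domain has more than $q\cdot q^{J-1/2}>q^J$ elements, so two of them have the same image. Their first coordinates $\nu,\nu'$ differ, since otherwise all coordinates would agree. Put $U=(\nu-\nu')U^*$. Then $U(\lambda_j)\in I-I$ for every $j\le J$.

Choose $A_i=f_x(U_i)$. By (2), coordinate $b$ of $A(\lambda_j)$ is

$$\sum_{r=1}^Jx_r\sum_i\varphi_r^{\,b}(U_i)\lambda_j^i=\sum_{r=1}^Jx_r\,\varphi_r^{\,b}\Big(U\big(\varphi_r^{-b}(\lambda_j)\big)\Big).$$

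For $r\ne j$ we have $\varphi_r^{-b}(\lambda_j)=\lambda_j$. Comparing with (2) and (6) gives

$$A(\lambda_j)=f_x(U(\lambda_j))+x_j\Delta_j(U).$$

By Lemma 4.3(b), the probe reads $(j,x_j)$ for every $j$. Since $x$ satisfies $\Psi$, the probe passes.

(b) Call $U$ *ambiguous* if some probe $(U,A)$ reads both $(j,y)$ and $(j,y')$, for some $j$ and some $y\ne y'$. We claim that such a $U$ is determined by $j$, the difference $y'-y$, and the two records in (7).

The first component of either record is $U(\lambda_j)$. Their second components differ by $(y'-y)\Delta_j(U)$, which determines $\Delta_j(U)$. By (6), we then know $U$ at the points $\varphi_j^{-b}(\lambda_j)$ for $0\le b<c$. These $c$ points are distinct by Lemma 4.1, and $U$ has degree $c-1$. This proves the claim.

By Lemma 4.3(a) and $L=q^{d^2}$, the number of ambiguous polynomials is at most

$$Jq\,|R(T)|^2\le Jg^4D^{16}q^{16d^2+1}<q^{16d^2+2}=q^{c-1}.$$

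There are $q^{c-1}$ monic polynomials of degree $c-1$, and their sets of nonzero scalar multiples are disjoint. So some $U^*$ has no ambiguous multiple.

Suppose a probe $(\mu U^*,A)$ passes. It reads at most one value for each block. Assign these values, and fill the remaining blocks arbitrarily. The resulting assignment satisfies every clause, a contradiction. Hence no such probe passes, and the tester rejects. □

## 5 Hard Networks and Their Sandwich

### 5.1 Construction

Fix $\epsilon\in(0,1)$, set $d=\lceil4/\epsilon\rceil$, and let $1/k\le\eta\le1/2$. Let $\Phi$ be a block formula with at most $q/2$ clauses.

For a token $\omega$, the condition $\omega\in C_x$ is a system of $D(c-1)m$ affine equations in the bits of $x$, by (2) and (3). Let $\Phi_\omega$ be $\Phi$ together with the clauses that express these equations. It has at most $q$ clauses.

The network $G$ has one node for each token. Token nodes have no incoming hyperedges. A *gadget for $\omega$* implements the tester for $\Phi_\omega$ in three layers.

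1) There is a *record node* for each element of $\mathbb F\times\mathbb F^{c-1}$. It is the tail of a hyperedge from every set $T'$ of at most eight tokens for which this element lies in $R(T')$.
2) There is a *clause node* for each probe and each clause $Y$ of $\Phi_\omega$. For every $(j,y)\in Y$, it receives an edge from the record node named in (7).
3) There is a *top node* for each monic $U^*$. For every probe $(\mu U^*,A)$, it is the tail of a hyperedge whose head set consists of all clause nodes of that probe.

If no node of the gadget is seeded, then all its top nodes become active exactly when the tester accepts the set of seeded tokens.

A *module* consists of one gadget for each $\omega\in\Omega$, together with $k$ *reward blocks*, one for each index. Let $W\le\mathrm{poly}(q)$ be the total number of gadget nodes in a module. Each reward block has $W$ nodes. For each token $\omega$ of index $z$, every node of block $z$ is the tail of a hyperedge whose head set is $\omega$ together with all top nodes of the gadget for $\omega$. A module has $(k+1)W$ nodes.

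The network contains $Q$ disjoint modules, all attached to the same token nodes. Put

$$B=QW,\qquad K=k^{d-3},\qquad\alpha=\lceil(q^3+2)/\eta\rceil.$$

We add two kinds of sink nodes.

- A *common audience* of $\alpha B$ nodes. Each receives an edge from every token and every gadget node.
- For each token, a *private audience* of $B/K$ nodes. Each receives an edge from that token.

All probabilities are 1.

It remains to choose $Q$. There is an integer $C_1$, depending only on $d$, such that $n\le Qq^{C_1}$ and $(k+1)K\le q^{C_1}$. Take $Q=q^{\lceil2C_1/\epsilon\rceil}$. Then $K$ divides $Q$, and $n^{1-\epsilon}\le Q^{1-\epsilon}q^{C_1}\le Qq^{-C_1}$. Hence

$$\max\{K,\ n^{1-\epsilon}\}\le\frac Q{k+1}.\tag{8}$$

Enlarging $C_1$ in terms of $\epsilon$ if necessary, we also have $k\le Q^{1-\epsilon}\le n^{1-\epsilon}$. The network can be built in time $\mathrm{poly}(q)$, so $k\ge n^\delta$ for some $\delta=\delta(\epsilon)>0$.

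The network is acyclic and its longest path has length four, which gives restriction (i).

For restriction (ii), compute the conjunction of each distinct head set in a module by a binary tree of new nodes, using two-node heads. Then join the root to the former tails by ordinary edges. Count the new nodes as gadget nodes before fixing $W$. This is possible because the number and sizes of the distinct head sets being replaced do not depend on $W$. Everything below applies to both versions.

### 5.2 The Lower Bound and Upper Bound

**Lemma 5.1.** *If the choices are good and $\Phi$ has exactly one solution $x$, then $G$ is $(\eta,n^{1-\epsilon})$-sandwiched.*

**Proof.** Define an ordinary network $G^\circ$ on the same nodes. Keep the edges into the audiences and delete everything else. Then join each $\omega\in C_x$, with probability 1, to every node of the reward block of its index in every module.

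Let $|S|\le n^{1-\epsilon}$ and $T=S\cap\Omega$. If $S$ contains no token and no gadget node, then $\sigma(S)=\sigma^\circ(S)=|S|$. Otherwise, the common audience becomes active in both networks, so $\sigma^\circ(S)\ge\alpha B$. The two final active sets then agree outside the modules. We distinguish two cases.

*Case 1: $|T|>L$.* The private audiences give $\sigma^\circ(S)\ge LB/K=k^3B$. The modules have $(k+1)B$ nodes in total. Since $\eta\ge1/k$,

$$|\sigma(S)-\sigma^\circ(S)|\le(k+1)B\le\eta k^3B\le\eta\,\sigma^\circ(S).$$

*Case 2: $|T|\le L$.* By (8), the modules that contain a seed have at most $|S|(k+1)W\le B$ nodes. The gadget nodes of all modules number $B$. It remains to compare the reward blocks in a module that contains no seed.

In $G^\circ$, the active blocks are exactly those indexed by $T\cap C_x$. If $\omega\notin C_x$, then $\Phi_\omega$ is unsatisfiable, because $x$ is the only solution of $\Phi$. By Theorem 4.1(b), its tester rejects $T$. So every block that is active in $G$ is also active in $G^\circ$.

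If $|T\cap C_x|\ge q^3$, Theorem 4.1(a) shows that the tester of every $\omega\in C_x$ accepts, and the active blocks coincide. Otherwise, they differ in fewer than $q^3$ blocks. In either event,

$$|\sigma(S)-\sigma^\circ(S)|\le(q^3+2)B\le\eta\alpha B\le\eta\,\sigma^\circ(S).\qquad\square$$

### 5.3 The Gap

**Lemma 5.2.** *If the choices are good and $\Phi$ is satisfiable, then $\mathrm{OPT}\ge kB$. If $\Phi$ is unsatisfiable, then $\sigma(S)\le2q^3B/\eta$ for all $|S|\le K$, whatever the choices.*

**Proof.** If $x$ satisfies $\Phi$, seed the $k$ tokens of $C_x$. By Theorem 4.1(a), all $k$ reward blocks become active in all $Q$ modules.

Suppose that $\Phi$ is unsatisfiable and $|S|\le K$. Since $K\le L$, Theorem 4.1(b) shows that no reward node becomes active in a module without seeds. The common audience has $\alpha B$ nodes. Every other active node belongs to one of four groups, each of size at most $B$: the seeds, their private audiences, the gadget nodes, and the modules that contain a seed. Thus

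$$\sigma(S)\le(\alpha+4)B\le2q^3B/\eta.\qquad\square$$

### 5.4 Proof of the Hardness Results

We use the Valiant–Vazirani lemma [17] in the following form. Let $X\subseteq\mathbb F_2^r$ be nonempty. Choose $i$ uniformly from $\{2,\dots,r+1\}$, and then choose $i$ independent uniform affine equations. With probability at least $1/(8r)$, exactly one member of $X$ satisfies them.

**Proof of Theorem 3.1.** Suppose that such an algorithm exists, for the value of $\delta$ in Section 5.1. We stop it whenever it exceeds its polynomial time bound. Fix any $J$.

Given a 3-CNF formula on $t$ variables, remove duplicate clauses. Let $m$ be the least multiple of $\Pi$ with $Jm\ge t$, so that $q\le2^{t/J+\Pi}$. Pad the formula with unused variables to $Jm$ bits, and perform the following trial.

1) Add random Valiant–Vazirani equations to obtain a block formula $\Phi$. For large $t$ it has at most $q/2$ clauses.
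2) Make the random choices of Section 4.2 and build $G$.
3) Run the algorithm on $(G,k)$ to obtain $S$. Compute $\sigma(S)$ exactly, which is easy because all probabilities are 1.
4) Accept if $|S|\le K$ and $\sigma(S)>2q^3B/\eta$.

If the formula is unsatisfiable, Lemma 5.2 shows that the trial never accepts.

Suppose it is satisfiable. With probability at least $1/(16Jm)$, the formula $\Phi$ has a unique solution and the choices are good. By Lemma 5.1, the instance then satisfies the promise. With conditional probability at least $2/3$, the algorithm returns a set with $|S|\le k^{1/\epsilon}\le K$ and

$$\sigma(S)\ge\frac{kB}{\eta k^{1-\epsilon}}=\frac{q^{d\epsilon}B}\eta\ge\frac{q^4B}\eta>\frac{2q^3B}\eta.$$

The trial then accepts.

Repeating the trial $O(t)$ times decides 3-SAT with bounded error. For large $t$, the total time is at most $q^C=O(2^{Ct/J})$. The exponent $C$ depends on $\epsilon$, on the function $\eta$ and on the algorithm, but not on $J$. Choosing $J>C/\gamma$ contradicts rETH. □

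The tester also has a consequence of its own.

**Corollary 5.1.** *Assuming rETH, there is $\delta'>0$ such that MMSA on depth-five circuits of size $N$, with unbounded fan-in, has no polynomial-time $N^{\delta'}$-approximation.*

**Proof.** Take $d=4$ and view a 3-CNF formula as a block formula. Its tester is an AND over monic polynomials, of an OR over probes, of an AND over clauses, of an OR over witnessing token sets, of an AND of at most eight inputs. Its size is $N\le q^C$, with $C$ independent of $J$.

By Theorem 4.1, if the formula is satisfiable and the choices are good, then $q^3$ true inputs suffice. If it is unsatisfiable, no set of at most $q^{16}$ true inputs suffices. An $N^{12/C}$-approximation separates these cases. It would decide 3-SAT in time $2^{O(t/J)}$ for every fixed $J$, contradicting rETH. □

## 6 Conclusion

A sandwich of relative width $\eta\in[1/k,1/2]$ gives a constant approximation ratio for SIMPH when it is supplied. When it is only known to exist, greedy achieves ratio $O(\eta k)$, and under rETH no polynomial-time algorithm improves the exponent of $k$. Better worst-case guarantees therefore need explicit bounds or structural assumptions on the crowds. Closeness of the spread to that of an ordinary network is not enough.

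Our hardness theorem has four limitations that suggest further work.

- It assumes rETH rather than $\mathrm{NP}\ne\mathrm{RP}$.
- It is tight in $k$, but it does not determine the best exponent in terms of $n$.
- Its sandwich holds for sets of size up to $n^{1-\epsilon}$, rather than for all sets.
- It allows either four rounds or crowds of size two, but not both at once.
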